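# Lower Bounds and Maximum Likelihood in Uniform Deconvolution with Short Exposure Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed uniform deconvolution model, a variable with distribution function $F_0$ is observed with additive noise that is uniform on $[0,E]$, where the exposure time $E$ is random and observed. The known cube root limit theorem for the nonparametric maximum likelihood estimator (MLE) keeps $E$ away from zero. We determine how much can be gained from short exposures. Suppose that $F_0$ has a positive Lipschitz density $f_0$ on its support $[0,M]$, and that near zero $E$ has density $\kappa e^{\alpha-1}(1+O(e))$, with $0<\alpha<2$. For estimating $F_0$ at an interior point $t_0$, we prove local minimax lower bounds of order $n^{-1/(1+\alpha)}$, $\sqrt{(\log n)/n}$ and $n^{-1/2}$ for $\alpha>1$, $\alpha=1$ and $\alpha<1$, respectively. At each such $F_0$ the unsmoothed MLE attains these rates. For $\alpha\le1$ it is asymptotically normal, and its limit variance equals the constant in the lower bound. For $\alpha=1$, which includes exponential exposure times, this constant is $f_0(t_0)/(2\pi^2\kappa)$.

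## 1. Introduction

Let $U$ be a nonnegative random variable with unknown distribution function $F_0$. Independently of $U$, draw $E>0$ from a distribution $F_E$, and then draw $V$ uniformly from $[0,E]$. The data are $n$ independent copies of $(E,S)$, where
$$S=U+V.$$
Groeneboom and Jongbloed (2025) call this the mixed uniform deconvolution model, and the case $E\equiv1$ the fixed model. In Groeneboom (2021), $U$ is an incubation time and $E$ is the duration of exposure. A nonparametric MLE $\hat F_n$ maximizes
$$\sum_{i=1}^n\log\{F(S_i)-F(S_i-E_i)\}\tag{1.1}$$
over all distribution functions with $F(0)=0$.

Groeneboom (2024) proved that $n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}$ converges in distribution to $(4f_0(t_0)/c_E)^{1/3}$ times a Chernoff variable, where
$$c_E=\int e^{-1}\Big[\frac1{F_0(t_0)-F_0(t_0-e)}+\frac1{F_0(t_0+e)-F_0(t_0)}\Big]\,dF_E(e).\tag{1.2}$$
Among his conditions are that $E$ is absolutely continuous and that it stays away from zero. Groeneboom and Jongbloed (2025) restate this result as their Theorem 3.1 and ask what remains of it without the first condition. Both answers they consider have the cube root rate.

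The present paper removes the second condition. Already for $E$ uniform on $(0,1)$ the integral (1.2) diverges, so one may hope for a faster rate. We give lower bounds on the error of any estimator when the density of $E$ behaves like $\kappa e^{\alpha-1}$ at zero, $0<\alpha<2$, and $F_0$ has a positive Lipschitz density on a compact interval. We then show that the MLE reaches these bounds at each such $F_0$. In particular, for $\alpha<1$ the MLE of $F_0(t_0)$ is asymptotically normal at rate $\sqrt n$, although no $U_i$ is ever observed exactly.

The closest earlier work on short intervals concerns interval censoring, case 2, with inspection times that can be arbitrarily close. There Groeneboom and Wellner (1992) conjectured the rate $(n\log n)^{-1/3}$ for the MLE, Birgé (1999) showed that this is the minimax rate, and Geskus and Groeneboom (1999) treated smooth functionals. The frequency of short intervals in that model corresponds to $\alpha=2$. At the other extreme, Huang (1999) obtained $\sqrt n$ asymptotics when a positive fraction of the data is exact. Our results cover the range between these two situations. Delaigle and Meister (2008) studied kernel density estimation under noise of varying size. We know of no earlier pointwise rate or limit theorem for the maximizer of (1.1) with $c_E=\infty$.

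Section 2 states the results. In Section 3 we show that the information operator is locally a fractional Laplacian of order $2-\alpha$, construct an approximate inverse, and derive the lower bounds. Section 4 addresses the main difficulty, which is to pass from local averages of the MLE to its value at a point. Section 5 derives the asymptotics of the MLE. Three technical proofs are given in the Appendix.

## 2. Lower bounds and the behavior of the MLE

Fix $t_0\in(0,M)$. We use two conditions.

**(F)** $F_0$ is concentrated on $[0,M]$ and has a density $f_0$ that is Lipschitz and strictly positive on $[0,M]$.

**(E)** On some interval $(0,e_0)$, $F_E$ has a density $\kappa e^{\alpha-1}(1+O(e))$, where $\kappa>0$ and $0<\alpha<2$.

Nothing is assumed about $F_E$ on $[e_0,\infty)$, where it may have atoms. Put
$$r_n=\begin{cases}n^{-1/2},&0<\alpha<1,\\ \sqrt{(\log n)/n},&\alpha=1,\\ n^{-1/(1+\alpha)},&1<\alpha<2.\end{cases}$$
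For $\alpha=1$ define
$$\sigma^2=\frac{f_0(t_0)}{2\pi^2\kappa},\tag{2.1}$$
and for $\alpha<1$ define
$$\sigma^2=\sup_{0\ne v\in C_c^1(0,M)}v(t_0)^2\Big/\iint\frac{\{v(s)-v(s-e)\}^2}{e\{F_0(s)-F_0(s-e)\}}\,ds\,dF_E(e),\tag{2.2}$$
with $0/0=0$. Let $\mathcal F_\epsilon$ be the set of distribution functions on $[0,M]$ with a continuous density $f$ satisfying $|f-f_0|\le\epsilon f_0$.

**Theorem 2.1.** *Assume (F) and (E), and let $0<\epsilon<1$. Then*
$$\liminf_{n\to\infty}\ r_n^{-2}\inf_{T_n}\sup_{F\in\mathcal F_\epsilon}\mathbb E_F\{T_n-F(t_0)\}^2$$
*is positive, and it is at least $\sigma^2$ if $\alpha\le1$. The infimum is over all estimators, which may depend on $F_E$.*

**Theorem 2.2.** *Assume (F) and (E), and let $\hat F_n$ be any maximizer of (1.1). Then*
$$\hat F_n(t_0)-F_0(t_0)=O_p(r_n).$$
*If $\alpha\le1$, then $0<\sigma^2<\infty$ and*
$$r_n^{-1}\{\hat F_n(t_0)-F_0(t_0)\}\xrightarrow{d}N(0,\sigma^2).$$

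**Example 2.1.** Let $F_0$ be uniform on $[0,2]$, as in the simulations of Groeneboom and Jongbloed (2025). Let $E=1$ with probability $1-\kappa$, and let $E$ be uniform on $(0,1)$ otherwise. However small $\kappa>0$ is, for every $t_0\in(0,2)$,
$$\sqrt{n/\log n}\,\{\hat F_n(t_0)-F_0(t_0)\}\xrightarrow{d}N\big(0,1/(4\pi^2\kappa)\big).$$
To first order, the observations from the fixed model contribute nothing.

## 3. The information operator

Throughout we write
$$\beta=2-\alpha,\qquad \nu=\beta/2,\qquad\gamma=\alpha\beta/8,\qquad x_0=F_0(t_0),\qquad I(x,r)=[x-r,x+r].$$
The letters $c,C$ denote positive constants depending only on $F_0$, $F_E$ and $t_0$. The norm $\|\cdot\|_1$ is that of $L^1(0,1)$.

### 3.1. A change of scale

For an observation $(e,s)$ put $a=F_0(s-e)$, $b=F_0(s)$ and $\Delta=b-a$. For a function $v$ put $\Delta v=v(b)-v(a)$. Let $v[y,z]=\{v(z)-v(y)\}/(z-y)$, with $v[y,y]=v'(y)$. The law $Q_0$ of an observation is given by
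$$dQ_0=\Delta\,d\mu,\qquad d\mu=e^{-1}\,ds\,dF_E(e),\qquad 0<s<M+e.$$
If $v$ is bounded and vanishes outside $(0,1)$, then
$$\int\Delta v\,ds=0\quad\text{for every }e.\tag{3.1}$$

Call an observation *inner* if $0<a<b<1$, and *outer* otherwise. We always have $\Delta\le Ce$, and $\Delta\ge ce$ for inner observations. Also $F_E(e)\le Ce^\alpha$ for all $e$. To describe the outer observations, define
$$p(y)=\int_y^2e^{\alpha-2}\,de,\qquad d(x)=x\wedge(1-x),\qquad\rho(x)=\{d(x)/p(d(x))\}^{1/\beta}.$$
On $\{a=0,\ b<1\}$ the $\mu$-density of $b$ is at most $Cp(b)$, and it is at least $cp(b)$ for small $b$. The same holds for $1-a$ on $\{a>0,\ b=1\}$. Note that $cd^{2/\beta}\le\rho\le Cd$.

The information form is
$$\mathcal E(g,v)=\int g[a,b]\,\Delta v\,d\mu,\qquad\|g\|_{\mathcal E}^2=\mathcal E(g,g)=Q_0\big(g[a,b]^2\big).$$
Let $g\in C_c^2(0,1)$, and let $v$ have bounded variation and vanish outside $(0,1)$. Translating $s$ gives $\mathcal E(g,v)=\int_0^1v\,\mathcal Lg$, where, with $t=F_0^{-1}(y)$,
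$$\mathcal Lg(y)=\frac1{f_0(t)}\int\big\{g[F_0(t-e),y]-g[y,F_0(t+e)]\big\}\,e^{-1}\,dF_E(e).\tag{3.2}$$
Substituting $z=F_0(t\pm e)$, we get
$$\mathcal Lg(y)=\text{p.v.}\int_{(0,1)}\{g(y)-g(z)\}\,J(y,dz)+k(y)g(y).$$
The measure $J(y,dz)\,dy$ is symmetric. For some $\delta_0>0$,
$$J(y,dz)=j(y)\,\frac{1+O(|z-y|)}{|z-y|^{1+\beta}}\,dz\quad\text{on }|z-y|\le\delta_0,\qquad j(y)=\kappa f_0(t)^{-\alpha},\tag{3.3}$$
and the remaining mass of $J(y,\cdot)$ is uniformly bounded. The term $k$ comes from the outer observations. It satisfies $0\le k\le C\rho^{-\beta}$, and $k\ge c\rho^{-\beta}$ near $0$ and $1$. Taking $v=1_{(0,1)}$ shows that $\int_0^1\mathcal Lg=\int kg$.

### 3.2. An approximate inverse

We use Levi's classical method of freezing the coefficient. Let
$$\mathcal Ag(y)=\text{p.v.}\int_{\mathbb R}\{g(y)-g(z)\}|y-z|^{-1-\beta}\,dz.$$
Fix a smooth even function $\psi\not\equiv0$, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$. Put $\chi(y)=y^{-1}\int_0^y\mathcal A\psi$. This function is smooth and even, and $\chi(0)=\mathcal A\psi(0)>0$. For $y>0$,
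$$2y\chi(y)=\int_{|z|<y}\int_{|z'|>y}\frac{\psi(z)-\psi(z')}{|z-z'|^{1+\beta}}\,dz'\,dz>0.$$
Moreover, $\chi(y)\asymp(1+|y|)^{-1-\beta}$ and $|\chi'(y)|\le C(1+|y|)^{-2-\beta}$. Normalize $\psi$ so that $\int\chi=1$, and set
$$\chi_r(y)=r^{-1}\chi(y/r),\qquad\psi_{x,r}(y)=j(x)^{-1}r^{\beta-1}\psi((y-x)/r).$$
Since $(y\chi)'=\mathcal A\psi$, we have $j(x)\mathcal A\psi_{x,r}=-r\partial_r\chi_r(\cdot-x)$.

Let $R=R(x)=\delta\rho(x)$, where the constant $\delta$ is so small that $R\le d(x)/8$. Define
$$g_{x,h}=\int_h^R\{1-(r/R)^\nu\}\,\psi_{x,r}\,\frac{dr}r,\qquad0\le h\le R.$$

**Lemma 3.1.** *If $\delta$ is small enough, there are a kernel $P(x,y)\ge0$ on $(0,1)^2$ and a $d_0>0$ such that the following hold for $0<h,r\le R(x)$.*

(i) $\|\mathcal L\psi_{x,r}+r\partial_r\chi_r(\cdot-x)\|_1\le C(r/R)^\nu$.

(ii) $\|\mathcal Lg_{x,h}-\chi_h(\cdot-x)+P(x,\cdot)\|_1\le C(h/R)^\nu$.

(iii) *$P(x,\cdot)\ge c/R$ on $I(x,R)$. The integral $\int P(x,y)\,dy$ is at most $1$, and at most $1-c$ if $d(x)\le d_0$.*

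(iv) *The measure $\Pi=\sum_{i\ge1}P^i(x_0,\cdot)$ is finite and absolutely continuous, and $\Pi\{d\le\eta\}\le C\eta^c$ for $\eta>0$.*

(v) *If $R(x)\ge h^{\gamma/8}$, then $\|P(x,\cdot)*\chi_h-P(x,\cdot)\|_1\le Ch^c$, where $P(x,\cdot)$ is extended by zero.*

*Proof.* Let $\varepsilon_r$ be the function inside the norm in (i). Until $\delta$ is fixed, the constants below do not depend on it. If $|y-x|\le2r$, then (3.3) and the Lipschitz continuity of $j$ give
$$|\varepsilon_r(y)|\le C+Cr^{\beta-1}\Big\{\int_0^1\Big(1\wedge\frac zr\Big)z^{-\beta}\,dz+d(x)^{-\beta}+k(y)\Big\}\le Cr^{-1}(r/\rho(x))^\nu.$$
If $2r<|y-x|\le\delta_0/2$, they give $|\varepsilon_r(y)|\le Cr^\beta|y-x|^{-\beta}$. By symmetry of $J$, the integral of $|\varepsilon_r|$ over the remaining $y$ is at most $Cr^\beta$. This proves (i).

Define
$$P(x,y)=\int_0^R\Big[\nu(r/R)^\nu\chi_r(y-x)-\{1-(r/R)^\nu\}\varepsilon_r(y)\Big]\frac{dr}r.$$
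Integration by parts in $r$ shows that $\mathcal Lg_{x,h}$ equals $\{1-(h/R)^\nu\}\chi_h(\cdot-x)$ minus the same integral taken over $[h,R]$. This gives (ii).

Outside $I(x,R)$ we have $\mathcal Lg_{x,h}\le0$. Letting $h\downarrow0$ shows that $P(x,\cdot)\ge0$ almost everywhere there. Now let $0<z=|y-x|\le R$. The first term in $P$ is at least $cz^{-1}(z/R)^\nu$, as one sees from $r\in[z/2,z]$. By the pointwise bounds on $\varepsilon_r$, the second is at most $C\delta^\nu z^{-1}(z/R)^\nu$ in absolute value. Fixing $\delta$ small gives $P(x,y)\ge c/R$. Furthermore, (ii) gives $\int P(x,y)\,dy=1-\int kg_{x,0}$, and $\int g_{x,0}\ge cR^\beta$. This proves (iii).

Regard $P$ as the transition density of a killed Markov chain. On $\{d>d_0\}$ the radius $R$ is bounded below, and with probability at least $c$ the chain moves to the left by at least $R/2$. On $\{d\le d_0\}$ it is killed with probability at least $c$. Hence $P^i1\le C\exp(-ci)$.

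Next, let $0<\eta\le1/2$ and $d(y)\le\eta d(x)$. By (3.2),
$$-\mathcal Lg_{x,h}(y)\le C\int_{e\ge cd(x)}\{g_{x,0}(F_0(t-e))+g_{x,0}(F_0(t+e))\}\,e^{-2}\,dF_E(e).$$
Also $g_{x,0}(z)\le Cd(x)^\nu|z-x|^{\nu-1}$. Integrating over these $y$ gives
$$P(x,\{d\le\eta d(x)\})\le Cd(x)^{-\beta}d(x)^\nu(\eta d(x))^\nu=C\eta^\nu.$$
It follows that $Pd^{-\nu/2}\le C_1d^{-\nu/2}$ for a constant $C_1$. Thus $P^i(x_0,\{d\le\eta\})\le C\min\{\exp(-ci),C_1^i\eta^{\nu/2}\}$, and summing over $i$ proves (iv).

Finally, the expression in braces in (3.2) is bounded by $Ce\|g''\|_\infty$ and is Lipschitz in $t$ with constant $C\|g''\|_\infty$. Since $\int e^{-\alpha/2}dF_E(e)<\infty$, the Hölder norm of order $\alpha/2$ of $\mathcal Lg$ is at most $C\|g''\|_\infty$. Put $h'=h^{\gamma/4}$. By (ii), $P(x,\cdot)$ is within $C(h'/R)^\nu$ in $L^1$ of a function with Hölder norm at most $Ch'^{-3}$. The norm in (v) is therefore at most $C(h'/R)^\nu+Ch'^{-3}h^\gamma$. ∎

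By (i), $\|\mathcal L\psi_{x,r}\|_1\le C$, so
$$\|\psi_{x,r}\|_{\mathcal E}^2\le Cr^{1-\alpha}.\tag{3.4}$$

For $\alpha=1$ we need the exact constant. In this case $\mathcal A$ has Fourier symbol $\pi|\xi|$, so $\hat\chi'=-\pi\hat\psi$ on $(0,\infty)$. Hence $1=\hat\chi(0)=\pi^2\psi(0)$ and, uniformly in $x,y,h$,
$$g_{x,h}(y)=\frac1{\pi^2j(x)}\log_+\frac{R(x)}{h\vee|y-x|}+O(1),\qquad\|g_{x,h}'\|_\infty\le C/h.\tag{3.5}$$
Take $g=g_{x_0,h}$ with $h=n^{-1/2}$. By (ii), $\|g\|_{\mathcal E}^2=\chi_h*g(x_0)-Pg(x_0)+o(1)$. The first term is $g(x_0)+O(1)$ by (3.5). The second is $o(\log n)$ by dominated convergence. Thus, with $\sigma^2$ as in (2.1),
$$\|g_{x_0,n^{-1/2}}\|_{\mathcal E}^2\sim g_{x_0,n^{-1/2}}(x_0)\sim\sigma^2\log n.\tag{3.6}$$

### 3.3. Proof of Theorem 2.1

For $0\ne g\in C_c^1(0,1)$, consider $F_0+\vartheta\,g\circ F_0$ with $|\vartheta|\le A=\epsilon/\|g'\|_\infty$. These functions belong to $\mathcal F_\epsilon$, and the Fisher information per observation is at most $\|g\|_{\mathcal E}^2/(1-\epsilon)$.

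The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk for $\vartheta$ from below by the reciprocal of the sum of the mean sample information and the prior information. The prior density $A^{-1}\cos^2(\pi\vartheta/2A)$ has information $\pi^2/A^2$. The minimax risk is therefore at least
$$\frac{g(x_0)^2}{n\|g\|_{\mathcal E}^2/(1-\epsilon)+\pi^2\|g'\|_\infty^2/\epsilon^2}.\tag{3.7}$$

For $\alpha>1$, take $g=\psi((\cdot-x_0)/r_n)$. By (3.4) the denominator is $O(r_n^{-2})$. For $\alpha=1$, take $g=g_{x_0,n^{-1/2}}$ and use (3.5) and (3.6). For $\alpha<1$, keep $g$ fixed as $n\to\infty$, and then take the supremum over $g$. The last two cases give the bound $(1-\epsilon)\sigma^2$. Since $\mathcal F_\epsilon$ increases with $\epsilon$, the factor $1-\epsilon$ can be dropped. ∎

**Remark 3.1.** Suppose that (E) is replaced by $\int e^{-2}dF_E(e)<\infty$, which under (F) is equivalent to $c_E<\infty$. Then $g=\psi(n^{1/3}(\cdot-x_0))$ has $\|g\|_{\mathcal E}^2\le Cn^{-1/3}$, and (3.7) gives the usual cube root lower bound.

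## 4. Local behavior of the MLE

Since $S_i-E_i<M$ for all $i$, moving any mass of $\hat F_n$ from $(M,\infty)$ to $M$ does not decrease (1.1). This leaves $\hat F_n(t_0)$ unchanged, so we may assume that $\hat F_n(M)=1$. Put $H=\hat F_n\circ F_0^{-1}$ on $[0,1]$, and $H(y)=y$ elsewhere. Define
$$u(y)=H(y)-y,\qquad u_r=\chi_r*u.$$
The error of interest is $u(x_0)$. Let $\mathbb Q_n$ be the empirical measure, and write $\mathbb D_n=\mathbb Q_n-Q_0$ and $Z_n(g)=\mathbb D_n\,g[a,b]$. Differentiating (1.1) along a segment gives
$$\mathbb Q_n(\Delta\tilde H/\Delta H)\le1\quad\text{for every distribution function }\tilde H\text{ on }(0,1].\tag{4.1}$$

The smallest scale we need is
$$\tau=n^{-1/(1+\alpha)}\ \text{ if }\alpha\ge1,\qquad\tau=n^{-1/2}/\log n\ \text{ if }\alpha<1.$$
For large $n$ we have $\tau\le n^{-1/3}$, and $nm^{1+\alpha}\ge m/\tau$ for $m\ge\tau$. Moreover,
$$\frac{r^{(1-\alpha)/2}}{\sqrt n}\le\tau\ \text{ for }\tau\le r\le n^{-1/5},\qquad\int_\tau^1\frac{r^{(1-\alpha)/2}}{\sqrt n}\,\frac{dr}r\le C\tau\log n.\tag{4.2}$$

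### 4.1. Score equations and a maximum principle

A *box* is a set of observations obtained by restricting each of $a,b,\Delta,e$ to an interval. For $\lambda\ge1$ put
$$L(x,\ell)=\lambda\log\{2+(|x-x_0|+\ell)/\tau\}.$$
This factor is bounded at the smallest scales near $x_0$, which is what prevents a logarithmic loss in the rate. The next three lemmas are proved in the Appendix.

**Lemma 4.1.** *There are numbers $\epsilon_n\to0$ and events $\Omega_n(\lambda)$, with $\lim_{\lambda\to\infty}\liminf_n\mathbb P(\Omega_n(\lambda))=1$, on which $\|u\|_\infty\le\epsilon_n$ and the following hold.*

(a) *Let $x\in\mathbb R$ and $\tau\le m\le\ell$. If $B$ is a box of inner observations contained in $\{a\in I(x,m),\Delta\le\ell\}$ or in $\{b\in I(x,m),\Delta\le\ell\}$, then*
$$|\mathbb D_nB|\le L(x,\ell)\,(m\ell^\alpha/n)^{1/2}.$$

(b) *Let $x\in(0,1)$, $\tau\le m\le1$ and $x'=x\vee m$. If $B$ is a box contained in $\{a=0,\ b\in I(x,m)\cap(0,1)\}$, then*
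$$|\mathbb D_nB|\le L(x,m)\,\{mx'p(x')/n\}^{1/2}.$$
*The same holds in $\{b=1,\ a\in I(x,m)\cap(0,1)\}$, with $x'=(1-x)\vee m$.*

For the rest of this section $\lambda$ is fixed and the sample belongs to $\Omega_n(\lambda)$. The arguments are deterministic.

**Lemma 4.2.** *If $\tau\le r\le R(x)$, then*
$$|Z_n(\psi_{x,r})|\le CL(x,r)\,r^{(1-\alpha)/2}n^{-1/2}.\tag{4.3}$$
*Suppose also that $\tau\le m\le r/8$, that $L(x,r)^2\le nm^{1+\alpha}$, and that for some number $\bar u$,*
$$|u(y)-\bar u|\le m(1+|y-x|/r)^\gamma\quad\text{for all }y\in\mathbb R.$$
*Then*
$$|\mathcal E(\psi_{x,r},u)-Z_n(\psi_{x,r})|\le Cm(m/r)^{\alpha/2}+C|\bar u|\,(r/R(x))^\beta.\tag{4.4}$$

If $|\bar u|\le\|u\|_\infty$, then (4.4) and Lemma 3.1(i) give
$$|r\partial_ru_r(x)+Z_n(\psi_{x,r})|\le Cm(m/r)^{\alpha/2}+C\|u\|_\infty(r/R(x))^\nu.\tag{4.5}$$
This controls averages of $u$ over distances larger than its local oscillation. The next lemma compares such averages with the value of $u$ at a point where it is nearly maximal. Its proof adapts the device of touching a function with a small bump, used for nonlocal equations by Silvestre (2006).

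**Lemma 4.3.** *Along a sequence $n\to\infty$, let $x=x_n\in(0,1)$ and $m=m_n\ge\tau$ satisfy $m\to0$ and $L(x,m)^2=o(nm^{1+\alpha})$. Assume one of the following.*

(A) *$m=\|u\|_\infty$ and $u(x)/m\to1$.*

(B) *$x\to x_0$, $|u(y)-u(x)|\le m(1+|y-x|/m)^\gamma$ for all $y$, and $\sup_{I(x,Km)}u\le u(x)+o(m)$ for every fixed $K$.*

*Then $R(x)/m\to\infty$, and $u_{Km}(x)=u(x)+o(m)$ for every fixed $K>0$. The same statement holds with $u$ replaced by $-u$.*

### 4.2. A uniform bound and a local bound

**Lemma 4.4.** *For all large $n$, $\|u\|_\infty\le\tau\log^3n$ on $\Omega_n(\lambda)$.*

*Proof.* Suppose that $m=\|u\|_\infty>\tau\log^3n$ along a sequence of samples. We treat the case $m=\sup u$; the other case is the same. Let $x$ be any sequence of points with $u(x)\sim m$. Since $L=O(\log n)$, Lemma 4.3(A) applies.

Fix $K\ge8$. Lemma 3.1(ii) and Lemma 4.3 give
$$\mathcal E(g_{x,Km},u)=u(x)-Pu(x)+o(m).$$
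On the other hand, Lemma 4.2 with $\bar u=0$ and (4.2) give
$$|\mathcal E(g_{x,Km},u)|\le CK^{-\alpha/2}m+O(\tau\log^2n).$$
As $K$ is arbitrary, $Pu(x)\sim m$.

By Lemma 3.1(iii), this forces $d(x)>d_0$ eventually. It also implies that there are points $\tilde x\in[x-R(x),x-R(x)/2]$ with $u(\tilde x)\sim m$. The argument can be repeated with $\tilde x$ in place of $x$. Since $R$ is bounded below on $\{d>d_0\}$, a fixed number of repetitions gives a contradiction. ∎

Let $\omega(r)$ be the oscillation of $u$ on $I(x_0,r)$. We now bound it at all scales down to a multiple of $\tau$. The idea of proving regularity down to a smallest scale comes from homogenization theory; see Avellaneda and Lin (1987) and Armstrong and Smart (2016).

**Lemma 4.5.** *There is a $\Lambda=\Lambda(\lambda)$ such that, for all large $n$, on $\Omega_n(\lambda)$,*
$$\omega(r)\le\Lambda\tau\Big(\frac r{\Lambda\tau}\Big)^\gamma\quad\text{for all }r\ge\Lambda\tau.\tag{4.6}$$

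*Proof.* Suppose not. For each positive integer $i$, put $\Lambda=i^3$. Then (4.6) fails for arbitrarily large $n$, and it fails all the more with $\gamma/i$ in place of $\gamma$. Let $r_*$ be the supremum of the radii at which this stronger inequality fails, and put $m=\Lambda\tau(r_*/\Lambda\tau)^{\gamma/i}$. Since $\omega$ is monotone,
$$\omega(r_*)=m\le r_*,\qquad\omega(Ar_*)\le A^{\gamma/i}m\quad\text{for }A\ge1.\tag{4.7}$$

By Lemma 4.4, $m\le2\tau\log^3n$. We can therefore choose $n=n_i\to\infty$ so fast that $r_*\le\tau n^{1/i}$. Let $i\to\infty$. We have $\log(r_*/\tau)\le Ci\log(m/\tau)$ and $m/\tau\ge i^3$, so
$$\log^2(r_*/\tau)=o(m/\tau).\tag{4.8}$$

Choose $x^\pm\in I(x_0,r_*)$ with $u(x^+)-u(x^-)\sim m$, and fix $K\ge16$. By (4.7) and (4.8), Lemma 4.3(B) applies to $u$ at $x^+$ and to $-u$ at $x^-$. Thus
$$u_{Km}(x^\pm)=u(x^\pm)+o(m).$$
For $Km\le r\le Kr_*$, the conditions of Lemma 4.2 hold at $x^\pm$, with $\bar u=u(x^\pm)$ and with $2m$ in place of $m$. Integrate (4.5) against $dr/r$. Using (4.2), (4.3), (4.8) and Lemma 4.4, we obtain
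$$|u_{Km}(x^\pm)-u_{Kr_*}(x^\pm)|\le CK^{-\alpha/2}m+o(m).$$
Finally, (4.7) and the bound on $\chi'$ give $|u_{Kr_*}(x^+)-u_{Kr_*}(x^-)|\le Cm/K$ for large $i$. Together these estimates give $m\le CK^{-\alpha/2}m+o(m)$, which is false for large $K$. ∎

## 5. Asymptotics of the MLE

Put $h=n^{-1/5}$ and $\mathcal G_n=\{x:R(x)\ge h^{\gamma/8}\}$. Define the deterministic function
$$\Gamma_n=g_{x_0,\tau}+\int_{\mathcal G_n}g_{y,h}\,\Pi(dy)\in C_c^\infty(0,1).$$

**Lemma 5.1.** *Under (F) and (E),*
$$\hat F_n(t_0)-F_0(t_0)=Z_n(\Gamma_n)+O_p(\tau).$$

*Proof.* It suffices to show that the remainder is $O(\tau)$ on $\Omega_n(\lambda)$, for each fixed $\lambda$.

We begin with the scales below $h$. Let $m(r)$ be the right side of (4.6), and put $r_0=16\Lambda\tau$. Lemma 4.5 remains true if $\Lambda$ is increased. For $\Lambda$ large enough, the conditions of Lemma 4.2 hold at $x_0$ for all $r\in[r_0,h]$, with $m=m(r)$ and $\bar u=u(x_0)$.

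By Lemma 4.5, $u(x_0)=u_{r_0}(x_0)+O(\tau)$. Since $\gamma(1+\alpha/2)<\alpha/2$,
$$\int_{r_0}^\infty m(r)\{m(r)/r\}^{\alpha/2}\,\frac{dr}r=O(\tau).$$
Integrating (4.5) and using Lemma 4.4 therefore gives
$$u(x_0)-u_h(x_0)=\int_{r_0}^hZ_n(\psi_{x_0,r})\,\frac{dr}r+O(\tau)=Z_n(g_{x_0,\tau}-g_{x_0,h})+O(\tau).\tag{5.1}$$
In the last step, (4.2) and (4.3) allow us to add the range $[\tau,r_0]$ and to insert the weight $1-(r/R)^\nu$.

For the larger scales, put $\xi=u_h-Pu_h$ on $(0,1)$. Apply Lemma 3.1(ii) and (v), and Lemma 4.2 with $\bar u=0$ and $m=\tau\log^3n$. Uniformly in $x\in\mathcal G_n$, this gives
$$\xi(x)=Z_n(g_{x,h})+O(n^{-c}\tau\log^3n).$$
Outside $\mathcal G_n$ we have $|\xi|\le2\tau\log^3n$. This set has $\Pi$-measure $O(n^{-c})$, by Lemma 3.1(iv) and $R\ge cd^{2/\beta}$. Iterating $u_h=\xi+Pu_h$, we get
$$u_h(x_0)=\xi(x_0)+\int\xi\,d\Pi=Z_n\Big(g_{x_0,h}+\int_{\mathcal G_n}g_{y,h}\,\Pi(dy)\Big)+o(\tau).$$
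Adding (5.1) completes the proof. ∎

We can now prove Theorem 2.2. By (3.1), $Q_0\,g[a,b]=0$, so $Z_n(g)$ has mean zero and variance $\|g\|_{\mathcal E}^2/n$.

### 5.1. Case $1<\alpha<2$

By (3.4) and the finiteness of $\Pi$, $\|\Gamma_n\|_{\mathcal E}\le C\tau^{(1-\alpha)/2}=C\tau\sqrt n$. Since $\tau=r_n$, Lemma 5.1 gives the result.

### 5.2. Case $\alpha=1$

Here $\tau=n^{-1/2}=o(r_n)$. By (3.5) and (3.6), the variables $g_{x_0,\tau}[a,b]$ are bounded by $C\sqrt n$ and have variance asymptotic to $\sigma^2\log n$. The Lindeberg condition therefore holds, and $Z_n(g_{x_0,\tau})/r_n\xrightarrow{d}N(0,\sigma^2)$.

It remains to treat the second part of $\Gamma_n$. Since $P\ge0$ and $g_{y,h}\ge0$, Lemma 3.1(ii) gives, uniformly in $y,z\in\mathcal G_n$,
$$\mathcal E(g_{z,h},g_{y,h})\le\chi_h*g_{y,h}(z)+o(1).$$
By (3.5), the right side is at most $C\log n$, and it stays bounded for fixed $y\ne z$. As $\Pi$ has no atoms, dominated convergence gives $\|\Gamma_n-g_{x_0,\tau}\|_{\mathcal E}^2=o(\log n)$. So this part contributes $o_p(r_n)$.

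### 5.3. Case $0<\alpha<1$

Now $\int_0^1r^{(1-\alpha)/2}\,dr/r<\infty$. By (3.4) and dominated convergence, $\Gamma_n$ converges to an element $\Gamma$ of the completion of $C_c^1(0,1)$ under $\|\cdot\|_{\mathcal E}$.

Let $v\in C_c^1(0,1)$. By Lemma 3.1(ii), $\mathcal E(g_{y,h},v)\to v(y)-Pv(y)$ boundedly. Consequently,
$$\mathcal E(\Gamma,v)=\sum_{i\ge0}(P^iv-P^{i+1}v)(x_0)=v(x_0).$$
Thus $\|\Gamma\|_{\mathcal E}^2=\sup_v v(x_0)^2/\|v\|_{\mathcal E}^2$, which is (2.2). In particular, $0<\sigma^2<\infty$. The variables $\Gamma_n[a,b]$ converge in $L^2(Q_0)$, so $\sqrt n\,Z_n(\Gamma_n)\xrightarrow{d}N(0,\sigma^2)$. Since $\tau=o(n^{-1/2})$, Theorem 2.2 follows. ∎

## 6. Concluding remarks

Under (F), the cube root rate cannot be improved in the local minimax sense as long as $c_E$ is finite. Under (E) it improves continuously as $\alpha$ decreases from $2$, and it becomes parametric below $\alpha=1$. The MLE follows this transition without a bandwidth and without knowledge of $F_E$.

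Theorem 2.2 concerns a fixed $F_0$. We have not proved uniformity over $\mathcal F_\epsilon$ or convergence of moments. As in the usual cube root lower bounds, $\mathcal F_\epsilon$ places no bound on derivatives of the density, so Theorem 2.1 does not exclude gains from smoothing over smaller classes when $\alpha\ge1$. We have not identified a limit distribution for $1<\alpha<2$. The case $\alpha=2$, and densities $f_0$ that vanish at an endpoint, are not covered.

## 7. Appendix

### 7.1. The empirical measure: proof of Lemma 4.1

Consistency follows by the argument of Jewell (1982), as in Groeneboom (2024). Almost surely, $\mathbb Q_n\to Q_0$ weakly. Let $F_*$ be a weak limit point of $\hat F_n$. Apply (4.1) with $\tilde H(y)=y$, truncate the integrand, and pass to the limit. Since $S$ and $S-E$ have continuous distributions, we get
$$\int\frac{\{F_0(s)-F_0(s-e)\}^2}{F_*(s)-F_*(s-e)}\,d\mu\le1.$$
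Both increments have $\mu$-integral one, so by the equality case of the Cauchy–Schwarz inequality they agree almost everywhere. Hence $F_*-F_0$ is periodic with compact support, and therefore zero. Thus $\|u\|_\infty\to0$ almost surely, which provides $\epsilon_n$.

The boxes form a VC class. For such a class, the empirical measure of $N$ independent observations has maximal deviation exceeding $tN^{-1/2}$ with probability at most $C\exp(-t^2)$, whatever their distribution (van der Vaart and Wellner, 1996, Theorem 2.14.9).

Let $D$ be one of the containing sets in (a) or (b), restricted to inner observations in (a). Put $q=m\ell^\alpha$ or $q=mx'p(x')$, respectively. Then $Q_0D\le Cq$ and $nq\ge c$. Apply Bernstein's inequality to the number of observations in $D$, and the VC inequality conditionally on that number. This gives
$$\mathbb P\Big\{\sup_{B\subset D}|\mathbb D_nB|>t\sqrt{q/n}\Big\}\le C\exp(-ct).$$

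Every such $D$ is contained in a set of the same type with comparable $q$ and $L$, and with $m=2^{i_1}\tau$, $\ell=2^{i_2}m$ and $x=x_0+i_3m$. The probability that (a) or (b) fails is therefore at most
$$C\sum_{i_1,i_2\ge0}\ \sum_{i_3\in\mathbb Z}\big(2+|i_3|2^{i_1}+2^{i_1+i_2}\big)^{-c\lambda}.$$
This tends to zero as $\lambda\to\infty$. ∎

### 7.2. Score equations: proof of Lemma 4.2

Put $g=r^{1-\beta}\psi_{x,r}$, so that $|g^{(i)}|\le Cr^{-i}$ for $i\le3$. Let
$$\bar H=H-\bar u,\qquad\theta=g[\bar H(a),\bar H(b)],\qquad\theta_0=g[a,b].$$
The hypothesis implies $|\bar H(y)-y|\le(r+|y-x|)/8$. Thus $g\circ\bar H$ vanishes outside $I(x,2r)\subset(0,1)$, and $\theta$ and $\theta_0$ vanish unless $a$ or $b$ lies in $I(x,2r)$.

For small $|t|$, $H+t\,g\circ\bar H$ is a distribution function on $(0,1]$. So (4.1) gives $\mathbb Q_n\theta=0$. By (3.1), $\int\theta\,\Delta H\,d\mu=0$. It follows that $\int\theta\,\Delta u\,d\mu=\mathbb D_n\theta$, and hence
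$$\mathcal E(g,u)-Z_n(g)=\mathbb D_n(\theta-\theta_0)-\int(\theta-\theta_0)\,\Delta u\,d\mu.\tag{7.1}$$
To prove (4.4), we must bound the right side by $Cr^{-\nu}m^{1+\alpha/2}+Cr|\bar u|\rho(x)^{-\beta}$.

*Inner observations, second term.* We have $|\theta-\theta_0|\le Cm/\{r(r+\Delta)\}$. For $\Delta\le8r$ this follows from the bound on $g''$. For $\Delta>8r$ it follows by comparing numerators and denominators, since then $\Delta H\ge\Delta/2$ and $|\Delta u|\le Cm(\Delta/r)^\gamma$.

For fixed $e$, the integral of $|\Delta u|$ over the relevant $s$ is at most $Cr(e\wedge m)(1+e/r)^\gamma$. For $e\le m$ we use here that $|\Delta u|\le\Delta H+\Delta$, and that $H$ increases by $O(r)$ on $I(x,Cr)$. The contribution to (7.1) is thus at most
$$C\,\frac mr\int_{e\le r}(m/e)^{\alpha/2}\,dF_E(e)+Cm^2\int_{e>r}(e/r)^\gamma e^{-2}\,dF_E(e)\le Cr^{-\nu}m^{1+\alpha/2}.$$

*Inner observations, first term.* Use the representation
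$$g[a,b]=-\iint1\{y\le a,\ b\le z\}\,\partial_y\partial_zg[y,z]\,dy\,dz.\tag{7.2}$$
The mixed derivative is bounded by $Cr^{-1}(r+z-y)^{-2}$, and it vanishes unless $y$ or $z$ lies in $I(x,r)$. Its absolute integral over $\ell/2<r+z-y\le\ell$ is therefore at most $C/\ell$.

Fix such a pair $(y,z)$. Since $\bar H$ is monotone, replacing $(a,b)$ by $(\bar H(a),\bar H(b))$ changes the indicator in (7.2) by a signed sum of indicators of two boxes. In each box $\Delta\le C\ell$, and one endpoint is confined to an interval of length $Cm(\ell/r)^\gamma$ adjacent to $y$ or $z$. By Lemma 4.1(a), the contribution is at most
$$C\sum_{\ell=2^ir,\ i\ge1}\ell^{-1}L(x,\ell)\{m(\ell/r)^\gamma\ell^\alpha/n\}^{1/2}\le CL(x,r)\,r^{-\nu}\sqrt{m/n}\le Cr^{-\nu}m^{1+\alpha/2}.$$
The sum converges because $\gamma<\beta$.

*Outer observations.* Consider $a=0$; the case $b=1$ is symmetric. The $\mu$-density of $b$ on $I(x,2r)$ is at most $Cp(x)$, and $p(x)/x\le\rho(x)^{-\beta}\le Cr^{-\beta}$. The hypothesis at $y=0$ gives $|\bar u|\le x/4$. We have $\theta=\varphi(\bar H(b))$, where $\varphi(y)=g(y)/(y+\bar u)$, and
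$$|\varphi'|\le C/(rx),\qquad|\varphi(b)-\theta_0|\le C|\bar u|/x^2,\qquad|\Delta u|\le Cm+|\bar u|.$$
So the second term of (7.1) contributes at most $C\rho(x)^{-\beta}(m^2+r|\bar u|)$.

For the first term, write
$$\varphi(\bar H(b))-\varphi(b)=\int\varphi'(y)\big(1\{\bar H(b)\ge y\}-1\{b\ge y\}\big)\,dy.$$
By Lemma 4.1(b), this difference contributes at most $CL(x,r)\{mp(x)/(xn)\}^{1/2}\le Cr^{-\nu}m^{1+\alpha/2}$. The same lemma shows that $\{a=0,\ b\in I(x,r)\}$ has $(\mathbb Q_n+Q_0)$-mass at most $Crxp(x)$. Hence $\varphi(b)-\theta_0$ contributes at most $Cr|\bar u|\rho(x)^{-\beta}$. This proves (4.4).

For (4.3), apply (7.2) to the inner observations with an endpoint in $I(x,r)$, and use Lemma 4.1(a) with $m=r$. For $a=0$, use Lemma 4.1(b) with $m=r$ and the fact that $g(b)/b$ has variation at most $C/x$; the case $b=1$ is symmetric. This gives $|Z_n(g)|\le CL(x,r)\,r^{-\nu}\sqrt{r/n}$, which is (4.3). ∎

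### 7.3. The maximum principle: proof of Lemma 4.3

We give the proof for $u$. The proof for $-u$ is its mirror image under $y\mapsto1-y$.

*The perturbation.* In case (A), put $W=\mathbb R$ and $\bar u=m$. In case (B), put $W=I(x,K_nm)$ and $\bar u=\sup_Wu$, where $K_n\to\infty$ so slowly that $K_nm\to0$ and $\bar u=u(x)+o(m)$. In both cases $w=\bar u-u$ is nonnegative on $W$, and $w(x)=o(m)$. Let
$$d_*=d(x)\vee m,\qquad\Theta=m^{-\beta}+p(d_*)/d_*.$$
Note that $m^3\Theta\ge m^{1+\alpha}$.

Fix a small $\epsilon>0$, and define
$$\zeta(y)=\epsilon m\,\frac{\psi((y-x)/m)}{\psi(0)},\qquad\phi=(\zeta-w)_+1_W.$$
The function $\phi$ vanishes outside $I(x,m)\cap(0,1)$ and has variation at most $Cm$. Monotonicity of $H$ gives $w(y)\le w(x)+y-x$ for $y\ge x$. So eventually
$$\int\phi\ge c\,\epsilon^2m^2.\tag{7.3}$$
On $W$ we have $H(y)-\phi(y)=H(y)\wedge\{y+\bar u-\zeta(y)\}$. Thus $H-\phi$ is a distribution function on $(0,1]$, and (4.1) gives
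$$\mathbb Q_n(\Delta\phi/\Delta H)\ge0.\tag{7.4}$$

Call an observation *short* if $e\le\epsilon^{3/\alpha}m$, and *long* otherwise. The integrand in (7.4) is at most one, and it is positive only if $b\in I(x,m)\cap(0,1)$. By Lemma 4.1, the short observations contribute at most $C\epsilon^3m^{1+\alpha}+o(m^3\Theta)$.

If $\Delta\phi>0$, then $\Delta H\ge\Delta/2$. Indeed, $\Delta u>-\Delta\zeta$ if $a\in W$, and $|\Delta u|=o(\Delta)$ otherwise. So on the long observations the integrand in (7.4) is at most
$$\theta=\frac{\Delta\phi}{\Delta H\vee(\Delta/2)}\,1\{\text{long}\}.$$

*The empirical error.* We show that $\mathbb D_n\theta=o(m^3\Theta)$. Fix a large $K$.

On long inner observations with $\Delta\le Km$, $\theta$ is a bounded Lipschitz function of $(a,b,H(a),H(b))/m$, with constants depending on $\epsilon$ and $K$. By monotonicity, $I(x,(K+1)m)$ can be cut into a bounded number of intervals on which $\{y+H(y)\}/m$ varies by less than any prescribed amount. So here $\theta$ can be approximated uniformly by step functions on a bounded number of boxes. Each box has $\mathbb D_n$-measure $o(m^{1+\alpha})$, and their total $(\mathbb Q_n+Q_0)$-mass is $O(m^{1+\alpha})$. These observations therefore contribute $o(m^{1+\alpha})$.

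On inner observations with $\Delta>Km$, we have $|\theta-\Delta\phi/\Delta|\le C(m/\Delta)^{2-\gamma}$. Summing Lemma 4.1(a) over dyadic lengths shows that this difference contributes at most $CK^{\gamma-\beta}m^{1+\alpha}$. For $\Delta\phi/\Delta$ itself, write $1/\Delta=\int_\Delta^\infty\ell^{-2}\,d\ell$ and integrate Lemma 4.1(a) against the variation of $\phi$. The contribution is at most
$$Cm\int_m^\infty\ell^{-2}L(x,\ell)\,(m\ell^\alpha/n)^{1/2}\,d\ell\le CL(x,m)\,(m^{1+\alpha}/n)^{1/2}=o(m^{1+\alpha}).$$

On outer observations with $\theta\ne0$, the denominator of $\theta$ is at least $cx'$, in the notation of Lemma 4.1(b). In case (A) this holds because $u\ge m/2$ wherever $\phi>0$. In case (B) it holds because $\Delta\ge c$. As a function of the endpoint in $(0,1)$, $\theta$ thus has variation at most $Cm/x'$. The contribution is at most $CL(x,m)(m^3\Theta/n)^{1/2}=o(m^3\Theta)$.

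Letting $K\to\infty$ after $n\to\infty$ proves the claim.

*A comparison inequality.* Put $G(z)=1-1/\{(1+z)\vee\frac12\}$. This function is nondecreasing and Lipschitz, with $G(0)=0$ and $G'(0)=1$. By (3.1), $Q_0\theta=-\int_{\rm long}\Delta\phi\,G(u[a,b])\,d\mu$. So (7.4) implies
$$\int_{\rm long}\Delta\phi\,G(u[a,b])\,d\mu\le C\epsilon^3m^{1+\alpha}+o(m^3\Theta).\tag{7.5}$$

We also have
$$\Big|\int_{\rm long}\Delta\phi\,G(-\zeta[a,b])\,d\mu\Big|\le C\epsilon m\Theta\int\phi.\tag{7.6}$$
To see this, collect the coefficient of $\phi(y)$ as in (3.2). For $e\le m$, the two values of $G$ differ by at most $C\epsilon e/m$. For $e>m$, each is at most $C\epsilon m/(\Delta\vee m)$ in absolute value. Integrating these bounds against $e^{-1}dF_E(e)$ gives at most $C\epsilon m\Theta$.

Now define
$$\Xi=\Delta\phi\,\{G(u[a,b])-G(-\zeta[a,b])\}.$$
On $W$, $\phi$ is a nondecreasing function of $u+\zeta$. Hence $\Xi\ge0$ when both endpoints lie in $W$. Other observations occur only in case (B). There the growth condition bounds their contribution to $\int|\Xi|\,d\mu$ by $CK_n^{\gamma-\beta}m^{1+\alpha}+Cm^{3-\gamma}=o(m^{1+\alpha})$. Combining (7.3), (7.5) and (7.6), we obtain, for large $n$,
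$$\int_{\rm long}\Xi_+\,d\mu\le C\epsilon m\Theta\int\phi,\tag{7.7}$$
where $C$ does not depend on $\epsilon$.

*The point is not close to the boundary.* Suppose that $\rho(x)=O(m)$ along a subsequence. Then we are in case (A), $d_*\to0$, and $\Theta=O(p(d_*)/d_*)$.

If $x\to0$, consider the observations with $a=0$, $\phi(b)>0$ and $e>m$. For these, $u[0,b]\ge m/(4d_*)$ and $|\zeta[0,b]|\le C\epsilon m/d_*$, and the $\mu$-density of $b$ is at least $cp(d_*)$. They contribute at least $cm\,\{p(d_*)/d_*\}\int\phi$ to the left side of (7.7). This is a contradiction for small $\epsilon$.

If $x\to1$, use the observations with $b=1$, $\phi(a)>0$ and $e>m$ in the same way. For them both factors of $\Xi$ change sign. Hence $\rho(x)/m\to\infty$. In particular, $d(x)/m\to\infty$ and $\Theta\sim m^{-\beta}$.

*The error is nearly constant.* Fix $K,\eta>0$, and let $\epsilon$ be small in terms of them. Suppose that $\phi(y)>0$, $z\in I(x,Km)$, $w(z)\ge\eta m$ and $|z-y|\ge\eta m$. The observation with endpoints $y$ and $z$ is then long. Also $\phi(z)=0$ and $u(y)-u(z)\ge\eta m/2$, so $\Xi\ge c_{K,\eta}\,\phi(y)$. The $\mu$-density of such pairs is at least $c_Km^{-\beta}$. By (7.7), the set $\{z\in I(x,Km):w(z)\ge\eta m\}$ therefore has Lebesgue measure at most $(2\eta+C_{K,\eta}\,\epsilon)m$ for large $n$.

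Let $\epsilon\downarrow0$ and then $\eta\downarrow0$. It follows that $z\mapsto w(x+mz)/m$ tends to zero in measure on bounded intervals. This function is bounded by $C(1+|z|)^\gamma$, and $\gamma<\beta$. Dominated convergence gives $\chi_{Km}*w(x)=o(m)$, which is the assertion. ∎
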